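\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\So}{\mathcal{S}_0}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Dimension walks for compactly supported covariance functions, their structure, and their gain in smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all additive operators that send every continuous, compactly supported, radial positive definite function on $\R^m$ to such a function on $\R^n$, and that enlarge the radius of the support by at most a fixed amount. The operators are not assumed to be continuous or to commute with rescaling. Each of them acts by evaluating the spectral density at a self-adjoint linear pencil $B+tA$ with $\|A\|\le1$.

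We then consider the operators that do not enlarge supports. Nonzero ones exist only for $n\le m$. Those built from finite Hermitian matrices are dense among them, and matrices of bounded size do not suffice. When a nonzero operator of this kind is applied to a function whose spectral density is comparable to a power, it yields no more finite spectral moments, and hence no more derivatives of even order, than the Mont\'ee operator from dimension $m$ to dimension $n$. Within this class, the dimensions lost by the Mont\'ee are therefore the exact price of smoothness.
\end{abstract}

\section{Introduction}

Kernel interpolation and kriging lead to the same linear systems, and these are sparse when the kernel has compact support. This explains the attention paid to compactly supported radial basis functions in numerical analysis \cite{Buh,Wen,Wu}, and to compactly supported covariance functions in spatial statistics \cite{BFFP,FGN,Gn}. Three features of such a function matter most: the dimension of the space on which it is positive definite, the radius of its support, and its smoothness at the origin.

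Many models in use come from a simple one through linear operators. Examples are scale mixtures, products, convolutions, and Matheron's turning bands and Mont\'ee operators \cite{DP,Gn,Mat,SW,zuC}. The Mont\'ee keeps the support and adds two derivatives, but it gives up two dimensions.

Porcu, Zastavnyi and Bevilacqua \cite{PZB} proposed an alternative to the Mont\'ee. They showed that a weighted difference of two rescaled copies of a Wendland function has two more derivatives and stays positive definite in the same dimension, provided the shape parameter is large enough. Such differences were later studied for the Mat\'ern and Cauchy families \cite{FPBK}. These results concern parametric families, whereas the Mont\'ee applies to every compactly supported radial covariance in dimension at least three. Two questions remain. Which operators respect positive definiteness and supports for \emph{all} such functions? And can one of them gain smoothness more cheaply than the Mont\'ee?

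We answer both questions for additive operators. Let $\Phi_m$ be the class of continuous $\varphi:[0,\infty)\to\R$ for which $\varphi(\|\cdot\|)$ is positive definite on $\R^m$. Let $\Phi^c_m$ consist of its compactly supported members, let $\rho(\varphi)$ be the radius of the support, and let $\F_m\varphi$ be the spectral density. In the simplest case, $T:\Phi_m^c\to\Phi_m^c$ is additive and $\rho(T\varphi)\le\rho(\varphi)$ for all $\varphi$. We prove that
\begin{equation}\label{intro}
\F_m(T\varphi)(t)=\big\langle (\F_m\varphi)(B+tA)\,v,\,v\big\rangle ,
\end{equation}
where $A$ and $B$ are self-adjoint operators on a Hilbert space, $\|A\|\le1$, and $v$ is a fixed vector. Theorem~\ref{structure} gives a necessary and sufficient representation of this kind for additive maps $T:\Phi_m^c\to\Phi_n^c$ with $\rho(T\varphi)\le\rho(\varphi)+r$, for all $m$, $n$ and $r\ge0$.

The other two theorems concern $r=0$. Theorem~\ref{matrices} shows that finite matrices suffice up to uniform approximation, and that arbitrarily large ones are needed. Theorem~\ref{smooth} shows that no nonzero $T$ improves on the Mont\'ee, even for a single function whose spectral density is comparable to a power. Smoothness is measured there by spectral moments, which govern the derivatives of even order.

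The works cited above study particular operators, and the closest precedent for our representation lies elsewhere. Formula \eqref{intro} can also be deduced from the two-variable Nevanlinna representation of Agler, McCarthy, Tully-Doyle and Young \cite{Ag,AMY,ATY}. A change of dimension produces measures of polynomial growth, and $r>0$ changes the support condition, so the general case needs a further argument. We use Lax--Phillips scattering theory, an idea due in the bidisc setting to Ball, Sadosky and Vinnikov \cite{BSV}. The sufficiency part rests on finite speed of propagation, as do \cite{CGT} and the finite range decompositions of \cite{Bau}.

Section 2 collects the transforms we need and states the problem. Section 3 contains the solution. Section 4 places the known operators within it and exhibits a new one.

\section{Dimension walks. Statement of the problem}

Throughout, $C$ is a positive constant that may change from line to line.

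\subsection{Compact supports and Hankel transforms}

Let $F$ be a function on $\R$ of at most polynomial growth, with scalar, vector or operator values. We write $\spec F$ for the support of its Fourier transform, normalized so that $\spec e^{iat}=\{a\}$. The \emph{type} $\sigma(F)$ is the least $\sigma\ge0$ with $\spec F\subset[-\sigma,\sigma]$. A function of finite type is identified with its entire version, which has exponential type $\sigma(F)$.

The following facts are standard \cite{Boas}. The type of a product is at most the sum of the types. A pointwise limit of functions of type at most $\sigma$, with a common polynomial bound, is entire and has type at most $\sigma$. Bernstein's inequality states that $\|F'\|_\infty\le\sigma(F)\|F\|_\infty$. Finally, if $F$ is scalar and $\sigma(F)\le\sigma$, then $F=F*\psi$ for a Schwartz function $\psi$ depending only on $\sigma$, and so
\begin{equation}\label{local}
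\sum_{j\in\Z}(1+|j|)^{m-1}\max_{[j,j+1]}|F|\le C_\sigma\int_\R(1+|t|)^{m-1}|F(t)|\dd t .
\end{equation}

For $m\in\N$, put $\|f\|_m:=\int_0^\infty|f(t)|t^{m-1}\dd t$ and
$$
\F_mf(t):=\int_0^\infty f(u)\,u^{m-1}j_{m/2-1}(tu)\dd u,\qquad j_\lambda(x):=x^{-\lambda}J_\lambda(x).
$$
This is the unitary Fourier transform of $f(\|\cdot\|)$ on $\R^m$, and it is its own inverse. Let $\E_m$ be the cone of even nonnegative functions $g$ of finite type with $\|g\|_m<\infty$. By the theorems of Bochner and Paley--Wiener, $\F_m$ maps $\Phi_m^c$ bijectively onto $\E_m$, and $\sigma(\F_m\varphi)=\rho(\varphi)$. Since $j_{m/2-1}$ is bounded,
\begin{equation}\label{sup}
\|\F_mf\|_\infty\le C\|f\|_m,\qquad\text{and}\qquad \|g\|_\infty\le C\sigma(g)^m\|g\|_m\quad(g\in\E_m).
\end{equation}
We call $\int_0^\infty t^{s+m-1}\F_m\varphi(t)\dd t$ the \emph{spectral moment} of order $s$ of $\varphi\in\Phi_m^c$. The function $\varphi(\|\cdot\|)$ is of class $C^{2k}$ if and only if the moment of order $2k$ is finite.

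Let $\So$ be the space of Schwartz functions of finite type. Fix an even $\chi\in\So$ with $\sigma(\chi)\le1$ and $0\le\chi\le1=\chi(0)$. Bernstein's inequality gives $\chi\ge1/2$ on $[-1,1]$. For $\epsilon>0$, set
$$
\chi_\epsilon:=\chi(\epsilon\,\cdot),\qquad w_\epsilon:=\chi_\epsilon*(1+|\cdot|)^{-m-1},\qquad w:=w_1 .
$$
Then $w_\epsilon\in\E_m$ has type at most $\epsilon$ and is comparable to $(1+|\cdot|)^{-m-1}$. Convolution with normalized dilates of $\chi$ shows that every $f\in C_c(\R)$ is a limit of members of $\So$ in the norm $\|f/w\|_\infty$. These can be taken nonnegative if $f$ is nonnegative.

\subsection{The Mont\'ee, weighted differences, and pencils}

For $n\le m$, the Mont\'ee from dimension $m$ to dimension $n$ is $I_{m,n}:=\F_n\F_m$. It leaves the spectral density unchanged. For $\kappa=(m-n)/2>0$ it is given by \cite{Mat,SW}
$$
I_{m,n}\varphi(x)=\frac{2^{1-\kappa}}{\Gamma(\kappa)}\int_x^\infty u(u^2-x^2)^{\kappa-1}\varphi(u)\dd u .
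$$

The generalized Wendland functions form a subclass of the Buhmann class. They vanish for $x\ge1$ and are defined by
$$
h_{\mu,\nu}(x):=\int_x^1(u^2-x^2)^{\nu-1}(1-u)^{\mu-1}\dd u,\qquad 0\le x<1 .
$$
Let $m\ge2$, $\nu>1/2$ and $\mu\ge(m-1)/2+\nu$. By a theorem of Zastavnyi (see \cite[Remark 2]{PZB}), $h_{\mu,\nu}\in\Phi_m^c$ and
\begin{equation}\label{wend}
\F_mh_{\mu,\nu}(t)\asymp(1+t)^{-(m-1+2\nu)},\qquad t\ge0 .
\end{equation}
Suppose also that $\nu\in\N$ and $\mu\ge(m-1)/2+\nu+3$. Theorems 2 and 4 of \cite{PZB} show that
\begin{equation}\label{diff}
h_{\mu,\nu}(x)-b^{2\nu-1}h_{\mu,\nu}(x/b),\qquad 0<b<1,
\end{equation}
belongs to $\Phi_m^c$ and is of class $C^{2\nu}$ at the origin, whereas $h_{\mu,\nu}$ is only $C^{2\nu-2}$.

We now describe a much larger supply of operators. \emph{Pencil data of width} $r\ge0$ consist of:
\begin{itemize}
\item a separable Hilbert space $H$;
\item self-adjoint operators $A$ and $B$ on $H$, with $\|A\|\le1$ and $B$ possibly unbounded;
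\item finitely many functions $q_0,\dots,q_N:\R\to H$ of polynomial growth and of type at most $r/2$.
\end{itemize}
For $r=0$, the last item says that the $q_j$ are polynomials. Let $E_t$ be the spectral resolution of $M(t):=B+tA$, and put
$$
K_t({\rm d}\eta):=\sum_{j,l=0}^N\eta^{j+l}\big\langle E_t({\rm d}\eta)q_j(t),q_l(t)\big\rangle,\qquad t\in\R .
$$
This is a positive Radon measure, because
\begin{equation}\label{square}
\int|f|^2\dd K_t=\Big\|\sum_{j=0}^NM(t)^jf(M(t))\,q_j(t)\Big\|^2,\qquad f\in C_c(\R).
\end{equation}
The data are called \emph{$(m,n)$-integrable} if
\begin{equation}\label{int}
\int_\R K_t([s,s+1])\,|t|^{n-1}\dd t\le C(1+|s|)^{m-1},\qquad s\in\R .
\end{equation}
The associated operator $T$ is defined by
\begin{equation}\label{rep}
\F_n(T\varphi)(t)=\frac12\int_\R\F_m\varphi\dd(K_t+K_{-t}),\qquad\varphi\in\Phi_m^c .
\end{equation}
When $N=0$ and $q_0=v$, we denote the data by $(A,B,v)$. In that case $\int g\dd K_t=\langle g(B+tA)v(t),v(t)\rangle$.

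\subsection{Statement of the problem}

For $m,n\in\N$ and $r\ge0$, let $\W_r(m,n)$ be the set of maps $T:\Phi_m^c\to\Phi_n^c$ such that, for all $\varphi,\psi\in\Phi_m^c$,
$$
T(\varphi+\psi)=T\varphi+T\psi,\qquad \rho(T\varphi)\le\rho(\varphi)+r .
$$
A bound $\rho(T\varphi)\le c\rho(\varphi)+r$ with $c>0$ reduces to one of this form by rescaling $T\varphi$. The members of $\W_0(m,n)$ are called \emph{walks} from dimension $m$ to dimension $n$.

\begin{problem}\label{prob}
\em Describe $\W_r(m,n)$, and find the largest gain in smoothness that a nonzero walk can achieve.
\end{problem}

\section{Structure of the solution}

To each $T\in\W_r(m,n)$ we attach the map $P:=\F_nT\F_m$ from $\E_m$ to $\E_n$. It satisfies $\sigma(Pg)\le\sigma(g)+r$. Our first step shows that $P$ is an integral operator.

\begin{prop}\label{kernel}
Let $T\in\W_r(m,n)$. There are unique even positive Radon measures $P_t=P_{-t}$ on $\R$ with $Pg(t)=\int g\dd P_t$ for all $g\in\E_m$ and $t\in\R$. Define $Pf$ by this formula for other functions $f$. Then:
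\begin{enumerate}
\item For $f\in\So$, the function $Pf$ is bounded and $\sigma(Pf)\le\sigma(f)+r$.
\item The measures $P_t$ satisfy \eqref{int}.
\item We have $\sup_tP_t([-R,R])\le CR^{2\gamma}$ for $R\ge1$, where $2\gamma:=m+1$ if $r>0$, and $2\gamma:=m-n$ if $r=0$. In particular, $T=0$ if $r=0$ and $n>m$.
\end{enumerate}
\end{prop}

\pf If $g_1\le g_2$ in $\E_m$, then $g_2-g_1\in\E_m$, so $Pg_1\le Pg_2$. Being additive and monotone, $P$ is positively homogeneous. It therefore extends to a positive linear map on $\E_m-\E_m$. We claim that
\begin{equation}\label{bdd}
\|Pg\|_n\le C_\sigma\|g\|_m,\qquad g\in\E_m,\quad\sigma(g)\le\sigma .
\end{equation}
Otherwise there are $g_k\in\E_m$ of type at most $\sigma$ with $\|g_k\|_m\le2^{-k}$ and $\|Pg_k\|_n\ge k$. By \eqref{sup}, $g=\sum g_k$ lies in $\E_m$. Then $Pg\ge Pg_k$ for every $k$, which is impossible.

A real even $f\in\So$ can be written as $(f+Cw_\epsilon)-Cw_\epsilon$, with both terms in $\E_m$ and $\epsilon$ as small as we please. Hence $Pf$ is defined and bounded, and $\sigma(Pf)\le\sigma(f)+r$. Extend $P$ to $\So$ by complex linearity and by zero on odd functions. For real $f\in\So$, monotonicity gives
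\begin{equation}\label{wbound}
|Pf(t)|\le\|f/w\|_\infty\|Pw\|_\infty .
\end{equation}
By the approximation property in Section 2.1, $f/w\mapsto Pf(t)$ extends to a positive functional on $C_0(\R)$. The Riesz theorem gives a unique even measure $P_t\ge0$ such that $\int w\dd P_t<\infty$ and $Pf(t)=\int f\dd P_t$ on $\So$. Moreover, $\int w\dd P_t\le\|Pw\|_\infty$, and $t\mapsto\int f\dd P_t$ is continuous for $f\in C_c(\R)$.

Let $g\in\E_m$. Then $g\chi_\epsilon\in\So$ and $g-g\chi_\epsilon\in\E_m$. By \eqref{bdd} and \eqref{sup}, $P(g\chi_\epsilon)\to Pg$ uniformly as $\epsilon\to0$. Also $\int g\chi_\epsilon\dd P_t\to\int g\dd P_t$, by Fatou's lemma and $\chi_\epsilon\le1$. This proves the representation and Assertion 1.

Assertion 2 is \eqref{bdd} for $g=\chi(\cdot-s)+\chi(\cdot+s)$. For $r>0$, Assertion 3 follows from the bound on $\int w\dd P_t$. For $r=0$, the function $P\chi_{1/R}$ has type at most $1/R$, so \eqref{sup} and \eqref{bdd} give
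$$
P_t([-R,R])\le2\|P\chi_{1/R}\|_\infty\le CR^{-n}\|\chi_{1/R}\|_m=CR^{m-n}.
$$
\eop

The next step turns the support condition into a linear pencil. We use the translation representation theorem \cite[Chapter II]{LP}, in its Fourier transformed form. Let $(S_a)_{a\in\R}$ be a strongly continuous unitary group on a separable Hilbert space $\LL$. Let $\LL_0$ be a closed subspace such that the spaces $S_a\LL_0$ decrease with $a$, have trivial intersection, and have dense union. Then $\LL$ can be identified with $L^2(\R;H)$, for some Hilbert space $H$, so that $S_a$ is multiplication by $e^{iat}$ and $\LL_0=\{F:\spec F\subset[0,\infty)\}$.

\begin{prop}\label{pencil}
Let $T\in\W_r(m,n)$. There are self-adjoint operators $A$, $B$ on a separable Hilbert space $H$, with $\|A\|\le1$, and linear isometries $V_t:L^2(P_t)\to H$, $t\in\R$, with the following properties:
\begin{enumerate}
\item $V_t(hf)=h(B+tA)V_tf$ whenever $h$ is a Borel function and $f,hf\in L^2(P_t)$.
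\item For $f\in\So$, the function $t\mapsto V_tf$ is bounded and has type at most $\sigma(f)+r/2$.
\end{enumerate}
\end{prop}

\pf \emph{The space $H$.} Let $\LL:=L^2(\R^2,P_t({\rm d}\eta)\dd t)$. The products $(\phi\otimes f)(t,\eta):=\phi(t)f(\eta)$, with $\phi\in L^2(\R)$ and $f\in\So$, span a dense subspace. For $a\in\R$, let $\LL_a^+$ and $\LL_a^-$ be the closed spans of the products for which, respectively,
$$
\spec\phi\subset[a+\sigma(f)+r/2,\infty)\qquad\text{and}\qquad\spec\phi\subset(-\infty,a-\sigma(f)-r/2].
$$
Take generators $\phi_1\otimes f_1$ of $\LL_a^+$ and $\phi_2\otimes f_2$ of $\LL_a^-$. Their inner product is $\int\phi_1P(f_1\overline{f_2})\,\overline{\phi_2}\dd t$. By Proposition~\ref{kernel}, the spectrum of $\phi_1P(f_1\overline{f_2})$ lies in $[a-\sigma(f_2)-r/2,\infty)$, so the inner product vanishes. Thus $\LL_a^+\perp\LL_a^-$.

Functions with compact spectrum are dense in $L^2(\R)$. Hence both $\bigcup_a\LL_a^+$ and $\bigcup_a\LL_a^-$ are dense in $\LL$, and the latter fact forces $\bigcap_a\LL_a^+=\{0\}$. Since $\LL_a^+=e^{iat}\LL_0^+$, the theorem above applies. We identify $\LL$ with $L^2(\R;H)$ in such a way that multiplication by $e^{iat}$ is unchanged and $\LL_a^+=\{F:\spec F\subset[a,\infty)\}$.

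\emph{The isometries.} Fix $f\in\So$. The map $\phi\mapsto\phi\otimes f$ is bounded and commutes with all $e^{iat}$. It is therefore multiplication by a bounded function $t\mapsto V_tf\in H$. The definition of $\LL_0^+$ shows that the spectrum of this function lies in $[-\sigma(f)-r/2,\infty)$. The relation $\LL_0^-\perp\LL_0^+$ shows that it lies in $(-\infty,\sigma(f)+r/2]$. This is Assertion 2. Comparing norms gives $\|V_tf\|^2=\int|f|^2\dd P_t$ for almost all $t$, and then for all $t$ by continuity. As $\So$ is dense in $L^2(P_t)$, each $V_t$ extends to an isometry.

\emph{The pencil.} Let $U_u$, $u\in\R$, be multiplication by $e^{iu\eta}$ on $\LL$. It commutes with all $e^{iat}$, so on $L^2(\R;H)$ it is multiplication by a unitary-valued function $U_u(t)$. Since $\sigma(e^{iu\eta}f)\le\sigma(f)+|u|$, we have $U_u\LL_a^+\subset\LL_{a-|u|}^+$. Applying this to $U_{-u}=U_u^*$ gives $U_u(\LL_a^+)^\perp\subset(\LL_{a+|u|}^+)^\perp$. Hence $U_u(\cdot)$ has type at most $|u|$, and Bernstein's inequality yields
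\begin{equation}\label{bern}
\|U_u'(t)\|\le|u|,\qquad\|U_u(t)-U_u(0)-tU_u'(0)\|\le u^2t^2/2 .
\end{equation}
By continuity in $t$, the group law in $u$ and the identity $V_t(e^{iu\eta}f)=U_u(t)V_tf$, $f\in\So$, hold for every $t$. For $x\in H$, we have $\int_t^{t+1}\|U_u(s)x-x\|^2\dd s\to0$ as $u\to0$. Together with the first bound in \eqref{bern}, this gives $U_u(t)x\to x$. By Stone's theorem, $U_u(t)=e^{iuM(t)}$ with $M(t)$ self-adjoint. Since $V_t$ intertwines the two unitary groups, it intertwines their functional calculi.

It remains to show that $M(t)$ is affine in $t$. Put $B:=M(0)$. Let $A$ be a weak operator limit of $U_u'(0)/(iu)$ along a sequence $u\to0$; then $\|A\|\le1$. Take $x$ in the domain of $B$ and $y$ in that of $M(t)$. Along this sequence, \eqref{bern} gives
$$
\langle x,M(t)y\rangle=\lim\Big\langle\frac{U_u(t)x-x}{iu},y\Big\rangle=\langle(B+tA)x,y\rangle .
$$
Thus $M(t)$ extends $B+tA$. It follows that $A$ is symmetric, that $B+tA$ is self-adjoint, and hence that $M(t)=B+tA$. \eop

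We can now solve the first half of Problem~\ref{prob}.

\begin{theorem}\label{structure}
Let $m,n\in\N$ and $r\ge0$.
\begin{enumerate}
\item For any $(m,n)$-integrable pencil data of width $r$, Equation \eqref{rep} defines a member of $\W_r(m,n)$.
\item Every member of $\W_r(m,n)$ is obtained in this way.
\item Let $T\in\W_0(m,n)$ and $\sup_tP_t(\R)<\infty$; the latter condition always holds if $m=n$. Then there are pencil data $(A,B,v)$ with a constant vector $v$ such that
$$
\F_n(T\varphi)(t)=\big\langle(\F_m\varphi)(B+tA)v,v\big\rangle,\qquad\varphi\in\Phi_m^c,\quad t\in\R .
$$
\end{enumerate}
\end{theorem}

\pf \emph{Assertion 1.} The Dyson series shows that $t\mapsto e^{iu(B+tA)}$ is entire, with norm at most $e^{|ut|}$. It is unitary for real $t$, so it has type at most $|u|$. By Fourier inversion, $t\mapsto f(M(t))$ is bounded and has type at most $\sigma(f)$ for each $f\in\So$. Applying this to $\eta^{j+l}f$, we see that $t\mapsto\int f\dd K_t$ has type at most $\sigma(f)+r$.

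Put $Pg(t):=\frac12\int g\dd(K_t+K_{-t})$ for $g\in\E_m$. By \eqref{int} and \eqref{local}, $\|Pg\|_n<\infty$. For $0<\epsilon\le1$, the functions $P(g\chi_\epsilon)\le Pg$ belong to $\E_n$ and have type at most $\sigma(g)+r+\epsilon$. They are uniformly bounded by \eqref{sup}, and they tend pointwise to $Pg$. Hence $Pg\in\E_n$ and $\sigma(Pg)\le\sigma(g)+r$.

\emph{Assertion 3.} For $m=n$, the masses are bounded by Proposition~\ref{kernel}. When they are bounded, $V_t1=\lim_{\epsilon\to0}V_t\chi_\epsilon$. Bernstein's inequality gives $\|V_t\chi_\epsilon-V_0\chi_\epsilon\|\le C\epsilon|t|$, so $v:=V_t1$ does not depend on $t$. Then $Pg(t)=\langle V_tg,V_t1\rangle=\langle g(M(t))v,v\rangle$.

\emph{Assertion 2.} In general $1\notin L^2(P_t)$. We shall split the constant function into dyadic pieces and extract powers of $M(t)$ from each piece. Let $\gamma$ be as in Proposition~\ref{kernel}. We may assume $T\ne0$, so that $\gamma\ge0$. Put $N:=\lfloor\gamma\rfloor+1$.

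Choose $\theta\in\So$ with $\sigma(\theta)\le1$ and $\theta(\eta)=1+O(\eta^N)$ at the origin; the product of $\chi$ and a Taylor polynomial of $1/\chi$ will do. Set $\theta_k:=\theta(2^{-k}\cdot)$ and, for $k\ge0$ and $0\le j\le N$,
$$
y_k(t):=V_t\theta_k,\qquad F_{k,j}(t):=V_t\big(\eta^{-j}(\theta_{k+1}-\theta_k)\big).
$$
The last argument of $V_t$ equals $2^{-kj}\vartheta_j(2^{-k}\eta)$ for a fixed $\vartheta_j\in\So$ of type at most $1$. By Propositions~\ref{kernel} and~\ref{pencil}, $y_k$ and $F_{k,j}$ have type at most $r/2+2^{-k}$, and
\begin{equation}\label{Fkj}
\|y_k\|_\infty\le C2^{k\gamma},\qquad\|F_{k,j}\|_\infty\le C2^{k(\gamma-j)},\qquad MF_{k,j+1}=F_{k,j}\quad(j<N).
\end{equation}

We remove the excess type $2^{-k}$ with a linear operator $\tau_k$. If $r=0$, let $\tau_kF$ be the Taylor polynomial of $F$ at the origin of degree $N-1$, and put $k_0:=0$. If $r>0$, put $\epsilon_k:=2^{1-k}/r$, choose $k_0\ge0$ with $N\epsilon_{k_0}\le1$, and let
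$$
\tau_kF(t):=\sum_{l=1}^N(-1)^{l-1}\binom Nl F\big((1-l\epsilon_k)t\big).
$$
In both cases set $D_kF:=t\,\tau_kF-\tau_k(tF)$. Suppose that $k\ge k_0$, $\|F\|_\infty\le1$ and $\sigma(F)\le r/2+2^{-k}$. Then $\tau_kF$ and $D_kF$ have type at most $r/2$, and
\begin{equation}\label{tau}
\begin{gathered}
\|\tau_kF(t)\|\le C(1+|2^{-k}t|)^{N-1},\qquad\|F(t)-\tau_kF(t)\|\le C|2^{-k}t|^N,\\
\|D_kF(t)\|\le C2^k|2^{-k}t|^N .
\end{gathered}
\end{equation}
For $r=0$, this follows from Bernstein's inequality, Taylor's formula and the identity $D_kF(t)=t^NF^{(N-1)}(0)/(N-1)!$. For $r>0$, the types are at most $(1-\epsilon_k)(1+\epsilon_k)r/2$. Moreover, $F-\tau_kF$ is an $N$-th difference of $F$ with step $\epsilon_kt$, and $D_kF$ is $N\epsilon_kt$ times an $(N-1)$-th difference with the same step. Bernstein's inequality again gives \eqref{tau}.

The pair $(F_{k,j+1},BF_{k,j+1})=(F_{k,j+1},F_{k,j}-tAF_{k,j+1})$ is a smooth function of $t$ with values in the closed graph of $B$. Hence $B\tau_kF_{k,j+1}=\tau_kBF_{k,j+1}$, that is,
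\begin{equation}\label{comm}
\tau_kF_{k,j}=M\tau_kF_{k,j+1}-AD_kF_{k,j+1}.
\end{equation}

Put $p_k:=\tau_ky_k$, and let $f\in C_c(\R)$. We have $f(M(t))y_k(t)=V_t(f\theta_k)\to V_tf$. Also $\|p_k(t)-y_k(t)\|\le C2^{k(\gamma-N)}|t|^N\to0$. Therefore
\begin{equation}\label{pk}
f(M(t))p_k(t)\to V_tf,\qquad t\in\R .
\end{equation}
Since $y_{k+1}-y_k=F_{k,0}$, applying \eqref{comm} for $j=0,\dots,N-1$ gives
\begin{align*}
f(M)(p_{k+1}-p_k)={}&f(M)\big[(\tau_{k+1}-\tau_k)y_{k+1}\big]+M^Nf(M)\big[\tau_kF_{k,N}\big]\\
&-\sum_{j=0}^{N-1}M^jf(M)\big[AD_kF_{k,j+1}\big].
\end{align*}
Each function in square brackets is independent of $f$ and has type at most $r/2$. By \eqref{Fkj} and \eqref{tau}, its norm at $t$ is at most $C2^{k(\gamma-N)}(1+|t|)^N$. These bounds are summable over $k\ge k_0$. Summing, adding $f(M)p_{k_0}$ and using \eqref{pk}, we obtain
$$
V_tf=\sum_{j=0}^NM(t)^jf(M(t))\,q_j(t),
$$
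where the $q_j$ have polynomial growth and type at most $r/2$. As $V_t$ is an isometry, \eqref{square} shows that $K_t=P_t$. Proposition~\ref{kernel} now gives \eqref{int} and \eqref{rep}. \eop

Infinite-dimensional data are of little use in computation, so we turn to matrices. Let $n\le m$. A \emph{matrix walk of size} $d$ is the operator \eqref{rep} for data $(A,B,v)$ in which $A$ and $B$ are Hermitian $d\times d$ matrices, $A$ is invertible, $\|A\|\le1$, and $v$ is a $\C^d$-valued polynomial of degree at most $(m-n)/2$. Taking direct sums shows that the matrix walks of all sizes form a convex cone.

\begin{remark}\label{top}
{\rm We give $\W_0(m,n)$ the topology in which $T'\to T$ means that $T'\varphi\to T\varphi$ uniformly for each $\varphi\in\Phi_m^c$. Since supports stay bounded, this implies that $P'g\to Pg$ uniformly for $g\in\E_m$. By \eqref{wbound} and approximation, it also implies that $P'f\to Pf$ uniformly for $f\in C_c(\R)$.}
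\end{remark}

\begin{theorem}\label{matrices}
Let $n\le m$.
\begin{enumerate}
\item Every matrix walk belongs to $\W_0(m,n)$.
\item Let $T\in\W_0(m,n)$, $\varphi_1,\dots,\varphi_L\in\Phi_m^c$ and $\epsilon>0$. There is a matrix walk $W$ with $\|T\varphi_j-W\varphi_j\|_\infty<\epsilon$ for $j=1,\dots,L$.
\item For each $d\ge2$, some matrix walk of size $d$ lies outside the closed convex cone generated by the matrix walks of smaller size.
\end{enumerate}
\end{theorem}

\pf \emph{Assertion 1.} Every eigenvalue of $B+tA$ is within $\|B\|$ of an eigenvalue of $tA$. As $A$ is invertible, $K_t([s,s+1])$ vanishes unless $t$ lies in one of $d$ intervals of bounded length, on which $|t|\le C(1+|s|)$. Also $K_t(\R)=\|v(t)\|^2\le C(1+|t|)^{m-n}$. Thus \eqref{int} holds, and Theorem~\ref{structure} applies.

\emph{Assertion 2.} By \eqref{sup}, it suffices to approximate $Pg$ in the norm $\|\cdot\|_n$, for finitely many $g\in\E_m$ at once. The difficulty is to control large $t$. Call $g\in\E_m$ \emph{tame} if $g\le g^*$, where $g^*$ is even, bounded, nonincreasing on $[0,\infty)$, and $\|g^*\|_m<\infty$.

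\emph{Step 1: tilting.} For $0<\delta<1/2$, put $c:=\sqrt{1-\delta^2}$ and $\omega(t,\eta):=\sqrt{c^2\eta^2+\delta^2t^2}$. For a family $K=(K_t)$ of positive measures, set
$$
K^\delta g(t):=\int g(\omega(t,\eta))\,K_t({\rm d}\eta).
$$
Suppose $K$ comes from finite-dimensional data $(A,B,v)$. For even $g$, we then have $K^\delta g(t)=\langle g(B'+tA')v'(t),v'(t)\rangle$, where
\begin{equation}\label{tilt}
A'=\begin{pmatrix}cA&\delta\\ \delta&-cA\end{pmatrix},\qquad B'=\begin{pmatrix}cB&0\\0&-cB\end{pmatrix},\qquad v'=\begin{pmatrix}v\\0\end{pmatrix}.
\end{equation}
Indeed, $(B'+tA')^2$ is block diagonal, with both blocks equal to $c^2M(t)^2+\delta^2t^2$. In the same way $\delta^2\le A'^2\le1$, so $A'$ is an invertible contraction.

We need one convergence principle. Suppose that $K_{l,t}\to K_t$ vaguely for each $t$ as $l\to\infty$, and that
\begin{equation}\label{growth}
K_{l,t}([-R,R])\le C(R+|t|)^{m-n},\qquad R\ge1,
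\end{equation}
uniformly in $l$ and $t$. Then, for fixed $\delta$ and tame $g$,
\begin{equation}\label{conv}
\int_\R|K_l^\delta g(t)-K^\delta g(t)|\,|t|^{n-1}\dd t\to0 .
\end{equation}
To see this, note that $|t|^{n-1}K_{l,t}({\rm d}\eta)\dd t$ gives mass at most $C_\delta R^m$ to the compact set $\{\omega\le R\}$, and that the same holds for the limit. The region $\{\omega>2^J\}$ thus contributes at most $C_\delta\sum_{j\ge J}2^{jm}g^*(2^j)$, which is the tail of a convergent series. On the remaining region, we insert a continuous cutoff and use bounded convergence.

\emph{Step 2: tame functions.} We have $g(\omega(t,\eta))\le g^*(\eta/2)$. By Proposition~\ref{kernel}, this majorant is integrable with respect to $|t|^{n-1}P_t({\rm d}\eta)\dd t$. Hence $\|P^\delta g-Pg\|_n\to0$ as $\delta\to0$. Fix a small $\delta$.

Take the polynomials $p_k$ from the proof of Theorem~\ref{structure}. Their degree is at most $N-1\le\gamma=(m-n)/2$. By \eqref{pk}, the measures of the data $(A,B,p_k)$ converge vaguely to $P_t$. By \eqref{Fkj} and \eqref{tau},
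$$
\|p_k(t)-y_k(t)\|\le C2^{k\gamma}\min\big\{|2^{-k}t|^N,|2^{-k}t|^{N-1}\big\}\le C(1+|t|)^\gamma .
$$
Also $\|E_t([-R,R])y_k(t)\|^2\le\|\theta\|_\infty^2P_t([-R,R])\le CR^{2\gamma}$. So \eqref{growth} holds for this sequence, and \eqref{conv} applies. Fix a large $k$.

Choose increasing finite-dimensional subspaces whose union is a core for $B$, and let $\Pi_l$ be the orthogonal projections onto them. On this core, $\Pi_lM(t)\Pi_l\to M(t)$ pointwise. Hence $f(\Pi_lM(t)\Pi_l)\to f(M(t))$ strongly for bounded continuous $f$ \cite[Theorems VIII.20 and VIII.25]{RS}. The measures of the finite-dimensional data $(\Pi_lA\Pi_l,\Pi_lB\Pi_l,\Pi_lp_k)$ therefore converge vaguely to those of $(A,B,p_k)$. Their masses are at most $\|p_k(t)\|^2$, so \eqref{conv} applies once more. For large $l$, the tilted data \eqref{tilt} give the required matrix walk. Averaging over $\pm t$ does not increase the error, because $Pg$ is even.

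\emph{Step 3: general functions.} For $g\in\E_m$ and $0<b<1/2$, put $\bar g:=b^{-1}\int_{1-b}^1g(s\,\cdot)\dd s$. This member of $\E_m$ is tame, since it is bounded and
$$
\bar g(\eta)\le\frac1b\int_{|\eta|/2}^\infty\frac{g(u)}u\dd u,\qquad\int_0^\infty\eta^{m-1}\int_{\eta/2}^\infty\frac{g(u)}u\dd u\dd\eta=\frac{2^m}m\|g\|_m .
$$
By \eqref{int} and \eqref{local}, the map $s\mapsto P(g(s\,\cdot))$ is continuous on $[1/2,1]$ in the norm $\|\cdot\|_n$, and this holds for every walk. Choose $b$ so that $P\bar g$ is close to $Pg$. By Step 2, choose a matrix walk $W$, with data $(A,B,v)$, such that $Q:=\F_nW\F_m$ has $Q\bar g$ close to $P\bar g$. Finally, replace $Q\bar g=b^{-1}\int_{1-b}^1Q(g(s\,\cdot))\dd s$ by a Riemann sum. This sum is a convex combination of the matrix walks with data $(sA,sB,v)$, so it is a matrix walk. All these choices can be made for finitely many $g$ at once.

\emph{Assertion 3.} Let $A={\rm diag}(1/d,2/d,\dots,1)$, let all entries of $B$ equal $1$, and let $v\ne0$ be constant. Call the resulting walk $W$. Then
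$$
\Delta(t,\eta):=\det(\eta-tA-B)=\prod_{j=1}^d(\eta-jt/d)-\sum_{j=1}^d\prod_{l\ne j}(\eta-lt/d)
$$
is a difference of coprime forms of degrees $d$ and $d-1$, and is therefore irreducible. For a polynomial $p$, let $Z(p)\subset\R^2$ be the union of the four curves $p(\pm t,\pm\eta)=0$.

To each walk $T$ attach the finite measure $\Lambda_T:=w(t)w(\eta)P_t({\rm d}\eta)\dd t$. By Remark~\ref{top}, $\Lambda_T$ and its total mass depend continuously on $T$, the former in the vague topology. Hence so do its integrals of bounded continuous functions. The measure $\Lambda_W$ is carried by $Z(\Delta)$. Choose a bounded continuous $F\ge0$ with zero set $Z(\Delta)$, and $G\in C_c(\R^2)$ with $0\le G\le1$ and $\int(2G-1)\dd\Lambda_W>0$.

Suppose that $W$ lies in the closed cone in question. For each $k\in\N$, we have $\int(2G-1-kF)\dd\Lambda_W>0$. The same inequality must then hold for some matrix walk $W_k$ of size less than $d$. Normalize $W_k$ so that $\Lambda_{W_k}$ is a probability measure. Then $\int G\dd\Lambda_{W_k}\ge1/2$ and $\int F\dd\Lambda_{W_k}\le1/k$. A subsequence thus converges vaguely to a measure $\Lambda\ne0$ carried by $Z(\Delta)$.

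Along a further subsequence, the determinants of the pencils of $W_k$, scaled so that their largest coefficient has modulus $1$, converge to a polynomial $p\ne0$ of degree less than $d$. Then $\Lambda$ is carried by $Z(\Delta)\cap Z(p)$, which is finite by B\'ezout's theorem. On the other hand, the $t$-marginal of $\Lambda_{W_k}$ has a density of type at most $2$ and integral $1$. These densities are uniformly bounded by \eqref{sup}, so $\Lambda$ has no atoms. This is a contradiction. \eop

The last result of this section settles the second half of Problem~\ref{prob}.

\begin{theorem}\label{smooth}
Let $T\in\W_0(m,n)$ and $T\ne0$. Then $n\le m$, and the following assertions hold.
\begin{enumerate}
\item Let $\varphi\in\Phi_m^c$ satisfy $\F_m\varphi(t)\ge c(1+t)^{-\alpha}$ for all $t\ge0$, with $c,\alpha>0$. Then
$$
\liminf_{R\to\infty}R^{\alpha-1}\int_R^\infty\F_n(T\varphi)(t)\dd t>0 .
$$
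In particular, the spectral moments of $T\varphi$ of order $s\ge\alpha-n$ are infinite, and $T\varphi(\|\cdot\|)\notin C^{2k}(\R^n)$ if $2k\ge\alpha-n$.
\item If $T\varphi(\|\cdot\|)\in C^{2k}(\R^n)$ for every $\varphi\in\Phi_m^c$, then $n\le m-2k$.
\item Suppose that $T$ scales like the Mont\'ee, that is, $T(\varphi(\cdot/b))=b^{m-n}(T\varphi)(\cdot/b)$ for all $\varphi$ and all $b>0$. Then there is a finite positive measure $\lambda$ such that
$$
T\varphi(x)=\int_{(0,1]}(I_{m,n}\varphi)(x/a)\,\lambda({\rm d}a).
$$
\end{enumerate}
\end{theorem}

The Mont\'ee attains the first two bounds. If $\F_m\varphi(t)\asymp(1+t)^{-\alpha}$, then $I_{m,n}\varphi$ has finite spectral moments of every order $0\le s<\alpha-n$. Also, $I_{m,m-2k}$ maps all of $\Phi_m^c$ into $C^{2k}$ when $m>2k$.
\medskip

\pf The inequality $n\le m$ is part of Proposition~\ref{kernel}. Choose $t_0$ with $P_{t_0}\ne0$, and put $G_R:=P\chi_{1/R}$ for $R\ge1$. Then $\|G_R\|_\infty\ge\frac12P_{t_0}([-R,R])\ge c_1>0$ for large $R$. The function $G_R$ is nonnegative and integrable, and has type at most $1/R$. Fourier inversion gives $\int_\R G_R\ge\pi R\|G_R\|_\infty$. Hence, for large $R$,
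$$
2\int_R^\infty G_R(t)\dd t\ge(\pi-2)R\,\|G_R\|_\infty\ge(\pi-2)c_1R .
$$
On the other hand, $\chi_{1/R}(\eta)\le C(1+|\eta|/R)^{-\alpha}\le CR^\alpha\F_m\varphi(\eta)$. By monotonicity, $G_R\le CR^\alpha\F_n(T\varphi)$, which proves the lower bound. If the moment of order $s$ were finite, the tail integral would be $o(R^{1-n-s})$. This gives the rest of Assertion 1.

Assertion 2 follows on taking $\varphi=\F_mw$ and $\alpha=m+1$.

In Assertion 3, the hypothesis reads $P(g(b\,\cdot))=(Pg)(b\,\cdot)$. Thus $P_t(\R)=\lim_{\epsilon\to0}P\chi_\epsilon(t)=P\chi(0)$, and Assertion 3 of Theorem~\ref{structure} applies. For $g\in\E_m$ and every $\epsilon>0$,
$$
Pg(t)=P(g(\epsilon\,\cdot))(t/\epsilon)=\langle g(\epsilon B+tA)v,v\rangle .
$$
Letting $\epsilon\to0$, we get $Pg(t)=\langle g(tA)v,v\rangle=\int_{[0,1]}g(at)\,\lambda_0({\rm d}a)$, where $\lambda_0$ is the spectral measure of $|A|$ at $v$. Since $\|P\chi\|_n<\infty$, the measure $\lambda_0$ has no atom at zero and $\lambda:=a^{-n}\lambda_0$ is finite. Applying $\F_n$ finishes the proof. \eop

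\section{Connections with previous literature}

Table~\ref{tab} lists the pencil data of the classical operators. The Mont\'ee is the simplest possible pencil. The turning bands operator shows why polynomial vectors are needed in the exact representation when $n<m$. For convolution, a function $v$ of type $\rho(\psi)/2$ is provided by the factorization theorem for nonnegative functions of exponential type \cite[Theorem 7.5.1]{Boas}.

\begin{table}[ht]
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
$T\varphi$ & $n$ & $r$ & $B+tA$ & $v(t)$\\
\hline
Mont\'ee $I_{m,n}\varphi$ & $\le m$ & $0$ & $t$ & $1$\\
Rescaling $\varphi(\cdot/a)$, $0<a\le1$ & $m$ & $0$ & $at$ & $a^{m/2}$\\
Turning bands $\varphi+x\varphi'/n$ & $m-2$ & $0$ & $t$ & $t/\sqrt n$\\
Product $\psi\varphi$, $\psi\in\Phi_m$ & $m$ & $0$ & $\left(\begin{smallmatrix}t-\xi_1&\|\xi'\|\\ \|\xi'\|&\xi_1-t\end{smallmatrix}\right)$ & $\left(\begin{smallmatrix}1\\0\end{smallmatrix}\right)$\\
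Convolution $\psi*\varphi$, $\psi\in\Phi_m^c$ & $m$ & $\rho(\psi)$ & $t$ & $|v|^2=(2\pi)^{m/2}\F_m\psi$\\
\hline
\end{tabular}
\caption{Known operators in the form \eqref{rep}. For the product, $H$ is the space of $\C^2$-valued functions of $\xi=(\xi_1,\xi')\in\R^m$ that are square integrable with respect to the spectral measure of $\psi$. In the other rows $H=\C$.}\label{tab}
\end{center}
\end{table}

Theorem~\ref{smooth} explains the role of the difference operator of \cite{PZB}. Let $m\ge2$, $\nu\in\N$ and $\mu\ge(m-1)/2+\nu$. By \eqref{wend}, a nonzero walk can send $h_{\mu,\nu}$ to a function of class $C^{2\nu}$ only if $n\le m-2$. Thus no walk with $n\ge m-1$ sends $h_{\mu,\nu}$ to the difference \eqref{diff}. The restriction to a special family in \cite{PZB} cannot be removed by a better choice of additive operator.

Both requirements in the definition of a walk are needed for this obstruction. The self-convolution $(\varphi*\varphi)(2\,\cdot)$ keeps the dimension and the support and makes Wendland functions smoother, but it is not additive. Convolution with a smooth $\psi\in\Phi_m^c$ is additive and yields $C^\infty$ functions, but it needs $r>0$.

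The matrix walks also produce new models. Let $m=n$ and $v\ne0$. Every eigenvalue $\zeta$ of $B+tA$ satisfies $1+|\zeta|\asymp1+|t|$, so two-sided bounds such as \eqref{wend} are preserved. Each such walk therefore turns a function satisfying \eqref{wend} into a kernel whose support is no larger and whose native space is the same Sobolev space. For example, take $B+tA=\left(\begin{smallmatrix}0&t\\t&2\end{smallmatrix}\right)$ and $v=(1,0)^\top$. Writing $g=\F_m\varphi$ and $s=\sqrt{1+t^2}$, we get
\begin{equation}\label{new}
\F_m(W\varphi)(t)=\frac{s+1}{2s}\,g(s-1)+\frac{s-1}{2s}\,g(s+1).
\end{equation}
This walk cannot be reached by scale mixtures and products, which are the usual ways of staying within $\Phi_m^c$ without enlarging supports.

\begin{prop}
Let $\mathcal K$ be the smallest closed convex cone in $\W_0(m,m)$ that is stable under composition and contains the rescalings and products of Table~\ref{tab}. The walk \eqref{new} does not belong to $\mathcal K$.
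\end{prop}

\pf For a bounded, continuous, even function $f\ge0$, put $f^\sharp(\eta):=\max_{|u|\le1}f(\eta+u)$. By \eqref{intro}, every walk from dimension $m$ to itself has $Pf$ again bounded, continuous, even and nonnegative. Consider the walks for which $(Pf)^\sharp\le P(f^\sharp)$ for all such $f$.

Rescalings and products have this property, because for them $Pf$ is a mixture of functions $f(\ell(t))$ with $\ell$ Lipschitz of constant at most $1$. The property is preserved by positive linear combinations and by composition. It passes to limits, first for $f\in C_c(\R)$ by Remark~\ref{top}, and then for all $f$ by monotone convergence. Hence it holds on $\mathcal K$.

For the walk \eqref{new}, take $f(\eta)=\min\{1,(|\eta|-1)_+\}$. Then $P(f^\sharp)(0)=f^\sharp(0)=0$, whereas $(Pf)^\sharp(0)\ge Pf(1)>0$. \eop

We close with the link to function theory mentioned in the Introduction. Theorem 1.6 of \cite{ATY} concerns holomorphic functions $h$ on the product of two upper half-planes with ${\rm Im}\,h\ge0$ and $\liminf_{y\to\infty}y|h(iy,iy)|<\infty$. It states that these are exactly the functions
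$$
h(z_1,z_2)=\big\langle(B-z_1Y-z_2(1-Y))^{-1}v,v\big\rangle,
$$
with $B$ self-adjoint and $0\le Y\le1$. On setting $z_1=z-t$, $z_2=z+t$ and $A=2Y-1$, the right-hand side becomes $\langle(B+tA-z)^{-1}v,v\rangle$. Thus Pick functions of two variables govern the walks that keep the dimension, much as completely monotone functions govern the weighted differences of \cite{PZB}.

\end{document}
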